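# Limits of Inverse Optimality for Primal/Dual Congestion Control

Claude

*Autonomous unpublished manuscript*

Abstract— **This paper asks how close the primal/dual congestion control algorithm comes to being an optimal controller when the cost functional is chosen in its favor. Every nondegenerate, nonnegative running cost is allowed, provided that holding the transmission rates never costs more than changing them. The optimality gap is the least factor, over these costs, by which the algorithm exceeds the optimal cost near an equilibrium with positive rates and prices. For every routing matrix of full row rank, with quadratic utilities, constant gains and equal source relaxation rates, the gap is found explicitly in terms of one coupling number $\sigma$. It equals 1 exactly when $\sigma\le\sigma^*\approx3.04$, and it grows like $(\ln 2/\pi)\sqrt\sigma$. In particular, with four users on one link the algorithm can fail to be optimal for every such cost. For heterogeneous smooth gains and utilities with nonzero curvature, the gap is at most $5(1+\sqrt\sigma)$, so the square-root order is the worst possible.**

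## I. Introduction

The primal, dual and primal/dual algorithms steer a network to the solution of a static utility maximization problem [1], [2]. Lavaei, Doyle and Low [3] asked whether their transients are also optimal, and proposed a cost functional for each of the three. The primal/dual case is the delicate one. They discard a first functional because a link term has the wrong sign, and offer a second one, with a nonnegative integrand, in their Theorem 6. The abstract of the conference version [4] mentions only the primal and dual algorithms, while that of the later paper [5] includes the primal/dual algorithm again. Theorem numbers below refer to [3], and no claim is made about the particular functionals of [5].

The question belongs to inverse optimal control. For quadratic input penalties, Kalman [6] and Moylan and Anderson [7] characterized the optimal feedback laws. Sezer and Šiljak [8] related stability margins to the suboptimality of a controller under a given quadratic cost. Pauwels, Henrion and Lasserre [9] used occupation measures to describe the general costs for which given trajectories are optimal, exactly or up to an additive error. More recently, Hallinan and Lestas [10] showed that augmented primal/dual algorithms solve a suitably formulated optimal control problem.

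This paper studies a different quantity: the suboptimality factor of the algorithm, minimized over the cost. It first shows that Theorem 6 of [3] is incorrect as stated. It then proves a lower bound, valid without convexity, continuity or locality of the cost, which shows that no other meaningful functional can repair the theorem on all networks, even up to a constant factor. The bound is exact on a class of networks with arbitrary topology, and its order of growth is the worst possible. To the best of my knowledge, no bound of this kind was previously known for the algorithm.

Section II fixes the model and Section III defines the gap. Section IV gives the lower bound and the exact formula, Section V the upper bound for heterogeneous networks, and Section VI the threshold for quadratic input penalties. Section VII concludes, and the appendix contains the two longer proofs.

## II. Preliminaries

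A network has sources $r\in\mathcal S$ with rates $x_r$ and strictly concave utilities $U_r$, and links $l\in\mathcal L$ with capacities $c_l$ and prices $p_l$. Its $0/1$ routing matrix $R$ has full row rank. Put
$$\mathbf y=R\mathbf x,\qquad \mathbf q=R^T\mathbf p,\qquad L(\mathbf x,\mathbf p)=\sum_rU_r(x_r)-\mathbf p^T(\mathbf y-\mathbf c).$$
Let $z=(\mathbf x,\mathbf p)$, and let $z^*$ be the saddle point of $L$.

### A. Primal/dual algorithm

As in [3], the controlled system is
$$\dot x_r=u_r,\qquad \dot p_l=h_l(p_l)(y_l-c_l)^+_{p_l},\tag{1}$$
where $(a)^+_p$ equals $a$ for $p>0$ and $\max(a,0)$ for $p=0$. It is abbreviated as $\dot z=f(z,\mathbf u)$. The primal/dual algorithm is the feedback
$$u_r=\kappa_r(z):=k_r(x_r)\big(U_r'(x_r)-q_r\big).\tag{2}$$
The following assumptions hold throughout:

- $\mathbf x^*>0$ and $\mathbf p^*>0$, so every link is a bottleneck.
- Near the equilibrium, $U_r$ is $C^3$, and the gains $k_r,h_l$ are positive and $C^2$.
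- The curvatures $a_r:=-U_r''(x_r^*)$ are positive.

### B. Coupling number

Let $K,H,A$ be the diagonal matrices with entries $k_r(x_r^*)$, $h_l(p_l^*)$ and $a_r$. Define
$$\Lambda=KA,\qquad B=H^{1/2}RK^{1/2},\qquad \sigma=\|B\Lambda^{-1}\|^2,\tag{3}$$
where $\|\cdot\|$ is the spectral norm. The entries $\lambda_r$ of $\Lambda$ are the relaxation rates of the sources. In the coordinates $\xi=K^{-1/2}(\mathbf x-\mathbf x^*)$, $\eta=H^{-1/2}(\mathbf p-\mathbf p^*)$ and $\bar u=K^{-1/2}\mathbf u$, the linearization of (1) and (2) is
$$\dot\xi=\bar u,\qquad\dot\eta=B\xi,\qquad\bar u=-\Lambda\xi-B^T\eta.\tag{4}$$
The energy $\mathcal E=\frac12(|\xi|^2+|\eta|^2)$ satisfies $\dot{\mathcal E}=-\xi^T\Lambda\xi$ along (4). Since $B^T$ is injective, LaSalle's principle shows that (4) is exponentially stable.

A network is called:

- *quadratic* if, near $z^*$, the utilities are quadratic and the gains are constant;
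- *matched* if all the $\lambda_r$ are equal;
- *regular* if the sources are identical, the links are identical, each link carries $N$ sources and each route has $M$ links.

For a regular network $\|R\|^2=NM$, so $\sigma=hNM/(ka^2)$, with all parameters evaluated at the equilibrium.

## III. Motivation and problem formulation

Some restriction on the running cost $g(z,\mathbf u)$ is needed. Otherwise the desired answer can be written into it through a large multiple of $|\mathbf u-\kappa(z)|^2$. A sign condition is needed too, because an indefinite state penalty makes (2) locally optimal on every network (see Section VI). The definition below excludes these devices and little else.

Let $V_g(z)$ be the value of $\int_0^\infty g\,dt$ under (2), starting from $z$. Let $V_g^*(z)$ be the infimum of this integral over all locally integrable inputs that steer (1) asymptotically from $z$ to $z^*$.

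*Definition 1:* A Borel function $g$ is an *admissible cost* if:

- (A1) $0\le g(z,0)\le g(z,\mathbf u)$ for all $z$ and $\mathbf u$.
- (A2) On some closed ball around $z^*$, the function $g(z,\kappa(z))$ is bounded, and $V_g(z_n)\to0$ if and only if $z_n\to z^*$.

For example, let $\ell(z)\ge0$ and $\Omega(z,\mathbf u)\ge0$ be locally Lipschitz, with $\ell(z^*)=0$, and let $\Omega$ vanish exactly when $\mathbf u=0$. Then $g=\ell+\Omega$ is admissible. Indeed, near $z^*$ the function $V_g$ is $O(|z-z^*|)$, lower semicontinuous, and positive except at $z^*$.

*Definition 2:* The *optimality gap* of the network is
$$\Gamma=\inf_{g\text{ admissible}}\rho(g),\qquad \rho(g)=\limsup_{z\to z^*}\frac{V_g(z)}{V_g^*(z)}.\tag{5}$$

Clearly $\Gamma\ge1$. The cost may depend on the entire network, and only initial states near $z^*$ are tested. Both choices favor the algorithm.

The finite-horizon formulation of [3] is covered as well. Suppose that, for every $T$, (2) minimizes $\int_0^Tg\,dt$ plus a fixed terminal cost that is continuous at $z^*$. Letting $T\to\infty$ gives $V_g=V_g^*$ near $z^*$. Hence $\Gamma>1$ rules out every such functional with an admissible integrand.

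## IV. Optimality gap of the primal/dual algorithm

### A. Simple illustrative example

Take the one-source, one-link network of [3], with $U(x)=-\frac12(x-4)^2$ on $[0,3]$, $c=h=1$ and a constant gain $k$. Put $\bar x=x-1$ and $\bar p=p-3$. Near the equilibrium, and up to an additive constant, the functional in Theorem 6 of [3] is
$$\int_0^T\Big(\frac k2(\bar x+\bar p)^2+\frac{u^2}{2k}+\bar x^2\Big)dt+J(z(T)),\qquad J=\tfrac12\bar x^2+\bar x\bar p+\bar p^2 .$$
By differentiating $J$ along (1), this can be rewritten as
$$J(z(0))+\bar p(T)^2-\bar p(0)^2+\int_0^T\Big(\frac{(u-\kappa(z))^2}{2k}+2\bar x^2\Big)dt.\tag{6}$$
Perturb a primal/dual trajectory $(p,x,u)$ in the direction $(\varphi,\dot\varphi,\ddot\varphi)$, where $\varphi$ is smooth with compact support in $(0,T)$. The first variation of (6) is $-4\int\dot x\varphi\,dt$. It vanishes for all $\varphi$ only if $x$ is constant, which happens only at the equilibrium. Thus (2) does not minimize this functional, whatever $k$ and $T$ are.

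### B. General case

It remains to see what the best choice of functional achieves. Set $\gamma(\sigma)=1$ for $\sigma\le1$. For $\sigma>1$, put
$$\zeta=\frac1{2\sqrt\sigma},\quad \alpha=\arcsin\zeta,\quad d_0=\pi\tan\alpha,\quad \bar w=e^{-(\pi/2+\alpha)\tan\alpha},$$
and define
$$\gamma(\sigma)=1+\frac I{d_0},\qquad I=\int_{2\zeta}^{\max(\bar w,\,2\zeta)}\frac{w-2\zeta}{1+w(w-2\zeta)}\,dw.\tag{7}$$

The difference $\bar w-2\zeta$ increases strictly with $\sigma$ and changes sign at one point, $\sigma^*\approx3.04$. Hence $\gamma(\sigma)>1$ exactly when $\sigma>\sigma^*$. As $\sigma$ grows, the integrand, the interval of integration and $1/d_0$ all grow, so $\gamma$ is nondecreasing. As $\sigma\to\infty$, one has $I\to\frac12\ln2$ and $d_0\sim\pi\zeta$, and therefore
$$\gamma(\sigma)\sim\frac{\ln2}{\pi}\sqrt\sigma .\tag{8}$$

*Theorem 1:*

(a) Every matched quadratic network has $\Gamma=\gamma(\sigma)$. On such a network, there is an admissible cost with $V_g=V_g^*$ near $z^*$ if and only if $\sigma\le\sigma^*$.

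(b) Every regular network, quadratic or not, has $\Gamma\ge\gamma(\sigma)$.

The proof is in the appendix. The lower bound compares the algorithm with a competitor that only *pauses* it. Once in each half-oscillation, at a random phase, the competitor freezes the rates until the prices catch up with the marginal utilities. With the right distribution of phases, the expected time spent in *every* set close enough to the equilibrium drops by a factor arbitrarily close to $\gamma(\sigma)$, or more. The competitor therefore gains wherever the cost is placed.

Two special cases illustrate the result.

- Let $N$ copies of the source of Section IV-A share a link of capacity $N$, with $k=h=1$. Then $\sigma=N$. An admissible cost making the algorithm optimal near $z^*$ exists for $N\le3$ and for no $N\ge4$.
- In a regular network with $U(x)=\log x$, $c=N$ and $k=h=1$, the gap is at least $\gamma(NM)\sim(\ln2/\pi)\sqrt{NM}$.

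## V. Optimality gap of heterogeneous networks

The costs that approach the infimum in Theorem 1(a) are in general nonsmooth, and they are built from the modes of the whole network. The next result uses a quadratic cost made of one term per source, and applies to every network of Section II.

*Theorem 2:* Let $\beta=\sqrt6\,(1+\sqrt\sigma)$ and
$$g=\sum_{r\in\mathcal S}\left[\beta a_r(x_r-x_r^*)^2+\frac{(q_r-q_r^*)^2+\big(u_r/k_r(x_r^*)\big)^2}{2\beta a_r}\right].\tag{9}$$
Then $g$ is admissible and $\rho(g)\le5(1+\sqrt\sigma)$.

The proof is in the appendix. The constant depends neither on the size of the network nor on the spread of the $\lambda_r$. Since $\Lambda$ and $B^TB$ need not commute, a modal decomposition is unavailable, and the proof instead gives each source its own frequency cutoff.

*Corollary 1:* The supremum of $\Gamma$ over all networks with coupling number $\sigma$ lies between $\gamma(\sigma)$ and $5(1+\sqrt\sigma)$.

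*Proof:* Every $\sigma>0$ is realized by the network of Section IV-A with $k=1/\sigma$. Apply Theorems 1 and 2. ■

## VI. Quadratic input penalties

This section repairs Theorem 6 of [3] as far as its form permits. Call (2) *locally optimal* for $g$ if, from all states close enough to $z^*$, it minimizes $\int_0^\infty g\,dt$ among trajectories that converge to $z^*$ inside a fixed neighborhood. Let $\tilde{\mathbf x}(\mathbf p)$ maximize $L(\cdot,\mathbf p)$, put $\tilde{\mathbf y}=R\tilde{\mathbf x}$, and define
$$\ell_0=\frac12\sum_rk_r(x_r)\big(U_r'(x_r)-q_r\big)^2+\sum_lh_l(p_l)\big[(\tilde y_l-c_l)^2-(y_l-\tilde y_l)^2\big].\tag{10}$$

*Theorem 3:*

(a) The controller (2) is locally optimal for $\ell_0+\sum_ru_r^2/(2k_r(x_r))$. If $\sigma<\frac12$, or if $\sigma=\frac12$ and the network is quadratic, then $\ell_0\ge0$ near $z^*$.

(b) Suppose that (2) is locally optimal for $g=\ell(z)+\frac12\mathbf u^TW(z)\mathbf u$, where $\ell\ge0$ and $W\succ0$ are continuous, and that $V_g$ is $C^2$ near $z^*$. Then $\sigma\le\frac12$.

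*Proof:* (a) Take the terminal cost $J=2L(\tilde{\mathbf x}(\mathbf p),\mathbf p)-L(\mathbf x,\mathbf p)$ proposed in [3]. Its partial derivatives are $q_r-U_r'(x_r)$ and $y_l+c_l-2\tilde y_l$. Hence, along any trajectory near $z^*$,
$$\ell_0+\sum_r\frac{u_r^2}{2k_r(x_r)}+\dot J=\sum_r\frac{(u_r-\kappa_r)^2}{2k_r(x_r)} .$$
Integration proves local optimality. By the mean value theorem, $U_r'(x_r)-q_r=-(a_r+o(1))(x_r-\tilde x_r)$ as $z\to z^*$. Definition (3) then gives
$$\sum_lh_l(p_l)(y_l-\tilde y_l)^2\le(\sigma+o(1))\sum_rk_r(x_r)\big(U_r'(x_r)-q_r\big)^2,$$
with no error term in a quadratic network. The sign of $\ell_0$ follows.

(b) By dynamic programming, $g+\nabla V_g\cdot f\ge0$ near $z^*$, with equality at $\mathbf u=\kappa$. Therefore
$$\nabla_{\mathbf x}V_g=-W\kappa,\qquad \nabla V_g\cdot f(z,\kappa/2)=-\ell\le0.\tag{11}$$
Since $V_g\ge0=V_g(z^*)$, its second-order Taylor polynomial $V_2(\xi,\eta)$ is a nonnegative quadratic form. The first relation in (11) gives $\nabla_\xi V_2=\Pi e$, where
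$$e=\xi+\Lambda^{-1}B^T\eta,\qquad \Pi=K^{1/2}W(z^*)K^{1/2}\Lambda .$$
The matrix $\Pi$ is invertible and is a diagonal block of the Hessian of $V_2$, so it is symmetric positive definite. Moreover, $V_2-\frac12e^T\Pi e$ is a quadratic form in $\eta$ alone. At $\eta=0$, the leading term of the second relation in (11) is thus
$$\xi^T\Pi\big(\Lambda^{-1}B^TB-\tfrac12\Lambda\big)\xi\le0\quad\text{for all }\xi .$$
The matrix in parentheses is similar to $\Lambda^{-1/2}(B^TB-\frac12\Lambda^2)\Lambda^{-1/2}$. If $\sigma>\frac12$, it has a positive eigenvalue, and a corresponding real eigenvector violates the inequality. ■

Part (b) is the classical gain margin argument of [6], [7]. For one source and one link it reduces to Kalman's condition $\zeta\ge1/\sqrt2$, where $\zeta=1/(2\sqrt\sigma)$ is the damping ratio.

## VII. Conclusions

Matched quadratic networks have three regimes near equilibrium. For $\sigma\le\frac12$, the primal/dual algorithm is optimal for a nonnegative state penalty plus a quadratic input penalty. For $\frac12<\sigma\le\sigma^*$, it is optimal for some admissible cost, but for no smooth cost of that form. Beyond $\sigma^*$ it is optimal for no admissible cost, and the gap is exactly $\gamma(\sigma)$. Over all networks, the worst gap has order $1+\sqrt\sigma$. The exact gap of an individual unmatched network is not determined here, and the upper bounds are not claimed far from equilibrium.

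## References

[1] F. P. Kelly, A. Maulloo and D. Tan, "Rate control for communication networks: shadow prices, proportional fairness and stability," *Journal of the Operational Research Society*, vol. 49, 1998.

[2] R. Srikant, *The Mathematics of Internet Congestion Control*, Birkhäuser, 2004.

[3] J. Lavaei, J. C. Doyle and S. H. Low, "Congestion control algorithms from optimal control perspective," preprint, March 2009.

[4] J. Lavaei, J. C. Doyle and S. H. Low, same title, *48th IEEE Conference on Decision and Control*, 2009.

[5] J. Lavaei, J. C. Doyle and S. H. Low, "Utility functionals associated with available congestion control algorithms," *IEEE INFOCOM*, 2010.

[6] R. E. Kalman, "When is a linear control system optimal?" *Journal of Basic Engineering*, vol. 86, 1964.

[7] P. Moylan and B. Anderson, "Nonlinear regulator theory and an inverse optimal control problem," *IEEE Transactions on Automatic Control*, vol. 18, 1973.

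[8] M. E. Sezer and D. D. Šiljak, "Robustness of suboptimal control: gain and phase margin," *IEEE Transactions on Automatic Control*, vol. 26, 1981.

[9] E. Pauwels, D. Henrion and J.-B. Lasserre, "Linear conic optimization for inverse optimal control," arXiv:1412.2277.

[10] L. Hallinan and I. Lestas, "An optimal control interpretation of augmented distributed optimization algorithms," arXiv:2509.17785.

[11] M. Margaliot and G. Langholz, "Necessary and sufficient conditions for absolute stability: the case of second-order systems," *IEEE Transactions on Circuits and Systems I*, vol. 50, 2003.

[12] S. Kaplan, "Abstract boundary value problems for linear parabolic equations," *Annali della Scuola Normale Superiore di Pisa*, vol. 20, 1966.

[13] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, Wiley, 1971.

## Appendix

*Proof of Theorem 1:* Say that the system *runs* when $\mathbf u=\kappa(z)$ and *pauses* when $\mathbf u=0$. Steps 1–4 prove the lower bounds, and Steps 5 and 6 prove the matching upper bound.

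**Step 1: Reduction to a plane.** In a matched quadratic network, (4) is exact near $z^*$ and all $\lambda_r$ equal some $\lambda$. A singular value decomposition of $B$, with singular values $b_i>0$, splits (4) into planar modes
$$\dot\xi_i=\bar u_i,\qquad\dot\eta_i=b_i\xi_i,\qquad\bar u_i=-\lambda\xi_i-b_i\eta_i,$$
and scalar modes $\dot\xi_i=\bar u_i$ with feedback $-\lambda\xi_i$. The numbers $\sigma_i=b_i^2/\lambda^2$ have maximum $\sigma$. The plane of a maximizing mode is invariant under both running and pausing.

In a regular network, the plane on which all rates are equal and all prices are equal contains $z^*$ and is invariant in the same way. On it, use the coordinates $\xi=\sqrt{N/k}\,(x-x^*)$ and $\eta=\sqrt{M/h}\,(p-p^*)$. The linearization is then a mode as above, with $\lambda=ka$ and $b^2=NMkh$.

Rescaling time does not change (5). In both cases the system on the plane therefore becomes
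$$\dot\xi=\bar u,\qquad\dot\eta=\chi(\eta)\xi,\qquad\text{with feedback }\ \bar u=-2\zeta\xi-\eta+O(\xi^2+\eta^2),\tag{12}$$
where the data are $C^2$ and $\chi(0)=1$.

For $\sigma>1$, put $\omega=\cos\alpha$ and introduce coordinates $(\theta,s)$ by
$$\omega\xi=e^s\cos\theta,\qquad \eta+\zeta\xi=e^s\sin\theta .$$
Also put
$$w=-\eta/\xi=\zeta-\omega\tan\theta,\qquad P(w)=1+w(w-2\zeta)=\omega^2/\cos^2\theta .$$
In the linearization of (12), direct differentiation gives
$$\begin{aligned}\text{running:}&\quad ds/d\theta=-\tan\alpha,&&dt/d\theta=1/\omega,\\ \text{pausing:}&\quad ds/d\theta=\tan\theta,&&dt/d\theta=P(w)/\omega.\end{aligned}\tag{13}$$
A *half-turn* is a passage of $\theta$ from $-\pi/2$ to $\pi/2$, modulo $\pi$. During a half-turn, $w$ decreases from $+\infty$ to $-\infty$, and $w=2\zeta$ at $\theta=-\alpha$.

**Step 2: The competitor.** The lower bound is trivial unless $\sigma>\sigma^*$, so assume $\bar w>2\zeta$. Put $m=P(\bar w)>1$. Let $Z_0,Z_1,\dots$ be independent random variables with
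$$\Pr(Z_n\ge w)=F(w):=\min\Big\{1,\frac{m-1}{P(w)-1}\Big\},\qquad w>2\zeta .$$
In its $n$-th half-turn, the competitor pauses while $2\zeta<w\le Z_n$ and runs otherwise.

In the linear model (13), let $\tau_n(\theta)$ be $dt/d\theta$ in this half-turn, and let $D_n\ge d_0$ be the total decrease of $s$. For $w>2\zeta$ one has $\mathbb E\tau_n=(1+F(w)(P(w)-1))/\omega$, and otherwise $\tau_n=1/\omega$. Hence
$$\mathbb E\,\tau_n(\theta)\le m/\omega\quad\text{for all }\theta.\tag{14}$$
Since $-\tan\theta-\tan\alpha=(w-2\zeta)/\omega$ and $|d\theta|=\omega\,|dw|/P(w)$,
$$\mathbb ED_n=d_0+\int_{2\zeta}^\infty F(w)\frac{w-2\zeta}{P(w)}\,dw=d_0+I+(m-1)\int_{\bar w}^\infty\frac{dw}{wP(w)} .$$
To evaluate the last integral, use
$$\frac1{wP(w)}=\frac1w-\frac{w-2\zeta}{P(w)},\qquad\int_{2\zeta}^X\frac{w-2\zeta}{P(w)}\,dw=\ln X-\Big(\frac\pi2-\alpha\Big)\tan\alpha+o(1)$$
as $X\to\infty$. The integral equals $I-\ln\bar w+(\pi/2-\alpha)\tan\alpha=I+d_0$. Writing $\gamma=\gamma(\sigma)$, one obtains
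$$\mathbb ED_n=m(d_0+I)=m\gamma d_0.\tag{15}$$

**Step 3: Comparison of occupation times.** Let $S_n=D_0+\dots+D_{n-1}$, with $S_0=0$, and let $\mu$ be the sum over $n\ge0$ of the laws of $S_n$. The elementary renewal theorem [13] states that $\mu([0,t])/t\to1/\mathbb ED_0$ as $t\to\infty$. Conditioning on the first visit shows that every interval of length $t$ has measure at most $\mu([0,t])$. Fix $\delta>0$, and choose $\Delta>2$ so large that
$$\mu([0,\Delta+2])\le\frac{e^\delta\Delta}{m\gamma d_0},\qquad\frac{\Delta-2}{d_0}-1\ge\frac{e^{-\delta}\Delta}{d_0}.\tag{16}$$

Start (12) at angle $-\pi/2$ or $\pi/2$ with equal probability, and with $s=s_0$ uniform on $\mathcal J=[s_1-\Delta,s_1]$. These choices are independent of each other and of the $Z_n$. For either the competitor or the algorithm, let $G(\theta)$ be the cumulative decrease of $s$, and $\tau(\theta)$ the value of $dt/d\theta$, that (13) prescribes. Neither depends on $s_0$.

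If $s_1$ is sufficiently negative, then for all angles and all values of the $Z_n$,
$$|s(\theta)-s_0+G(\theta)|\le1,\qquad \frac{\partial s(\theta)}{\partial s_0}\in[e^{-\delta},e^\delta],\qquad\frac{dt/d\theta}{\tau(\theta)}\in[e^{-\delta},e^\delta].\tag{17}$$
To see this, note that on paused arcs $\xi$ is constant, so $ds/d\theta=\tan\theta\le-\tan\alpha$ holds exactly. On running arcs, the error in $ds/d\theta$ and its derivative in $s$ are $O(e^s)$. On all arcs, the relative error in $dt/d\theta$ is $O(e^s)$. Thus $ds/d\theta\le-\frac12\tan\alpha$ throughout, and $\int e^s\,d\theta\le2e^{s_1}\cot\alpha$. Integrating the equation for $s$ and its variational equation gives (17). Each half-turn takes a finite time that is bounded away from zero, so all these trajectories exist for all time and converge to $z^*$.

Let $\mathcal J^+$ and $\mathcal J^-$ be $\mathcal J$ lengthened and shortened by 1 at each end. Given the $Z_n$ and the initial angle, (17) shows that the density of $s(\theta)$ lies between
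$$e^{-\delta}\Delta^{-1}\mathbf 1\{s+G(\theta)\in\mathcal J^-\}\quad\text{and}\quad e^{\delta}\Delta^{-1}\mathbf 1\{s+G(\theta)\in\mathcal J^+\}.$$
Let $\psi\ge0$ be a Borel function on the plane that vanishes for $s>s_1-\Delta-d_0$. Averaging over the initial angle replaces it by $\bar\psi(\theta,s)=\frac12(\psi(\theta,s)+\psi(\theta+\pi,s))$. Let $\|\psi\|$ be the integral of $\bar\psi$ over $|\theta|<\pi/2$ and $s\in\mathbb R$.

In the competitor's $n$-th half-turn, $G=S_n+G_n(\theta)$. The pair $(\tau_n,G_n)$ depends only on $Z_n$, so it is independent of $S_n$. Summing over $n$ and applying (14) and (16) gives
$$\begin{aligned}\mathbb E_{\rm comp}\int_0^\infty\psi\,dt&\le\frac{e^{2\delta}}\Delta\iint\bar\psi\;\mathbb E\big[\tau_0(\theta)\,\mu(\mathcal J^+-s-G_0(\theta))\big]\,ds\,d\theta\\&\le\frac{e^{3\delta}}{\omega\gamma d_0}\|\psi\|.\end{aligned}$$
For the algorithm, $\tau=1/\omega$ and $G=nd_0+(\theta+\pi/2)\tan\alpha$ in the $n$-th half-turn. Where $\bar\psi\ne0$, the numbers $s+G$ form an arithmetic progression of step $d_0$ that starts to the left of $\mathcal J^-$. At least $(\Delta-2)/d_0-1$ of them lie in $\mathcal J^-$. By (16), the expected integral of $\psi$ is at least $e^{-3\delta}\|\psi\|/(\omega d_0)$. Therefore
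$$\mathbb E_{\rm comp}\int_0^\infty\psi\,dt\le\frac{e^{6\delta}}{\gamma}\,\mathbb E_{\rm alg}\int_0^\infty\psi\,dt.\tag{18}$$

**Step 4: Application to an arbitrary cost.** Let $g$ be admissible with $\rho(g)<\rho<\infty$, and put $\ell(z)=g(z,\kappa(z))$. Decrease $s_1$ so that the region $s\le s_1$ lies in the ball of (A2), and so that $V_g$ is finite and $V_g\le\rho V_g^*$ there. By (A2), there is $V_0>0$ such that $V_g\ge V_0$ for $s_1-\Delta-d_0\le s\le s_1$. Hence (18) applies to
$$\psi=\ell\cdot\mathbf 1\{V_g<V_0,\ s\le s_1\}.$$

Along the algorithm, $V_g(z(t))=\int_t^\infty\ell$ decreases continuously from at least $V_0$ to zero. Thus $\int\psi\,dt=V_0$.

Along the competitor, let $T=\sup\{t:V_g(z(t))\ge V_0\}$, which is finite by (A2). Choose $t_j\to T$ with $V_g(z(t_j))\ge V_0$. The competitor uses only the inputs $0$ and $\kappa(z)$, so by (A1) its running cost is at most $\ell$. Consequently,
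$$\int_{t_j}^\infty\ell\,dt\ge V_g^*(z(t_j))\ge V_0/\rho .$$
Since $\ell$ is bounded and $\psi=\ell$ after time $T$, it follows that $\int\psi\,dt\ge V_0/\rho$.

Now (18) gives $\rho\ge e^{-6\delta}\gamma$. As $\delta$ is arbitrary, $\Gamma\ge\gamma(\sigma)$ in both (a) and (b).

**Step 5: A potential for each mode.** From here on, the network is matched and quadratic. Consider one mode, with $\zeta,\alpha,d_0,\bar w,I$ computed from $\sigma_i$. The aim is a continuous, positive definite function $\Phi$ of that mode, homogeneous of degree one and piecewise smooth in the angle, such that
$$\max\{0,-\dot\Phi_{\rm pause}\}\le\max\{0,-\dot\Phi_{\rm run}\}\tag{19}$$
at almost every time along each nonzero running trajectory.

For a scalar mode take $\Phi=|\xi|$. For a planar mode with $\sigma_i\le1$, that is $\zeta\ge\frac12$, take $\Phi^2=v^2+\eta^2$ with $v=2\zeta\xi+\eta$. The derivative of $\Phi^2$ is $(v^2-\eta^2)/\zeta$ while pausing and $(v^2-\eta^2)/\zeta-4\zeta v^2\le0$ while running. In both cases (19) holds, and $\Phi$ never increases while running.

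For $\sigma_i>1$, piece $\Phi$ together from first integrals, as is customary for planar switched systems [11]. With $\theta$ taken modulo $\pi$, put
$$\Phi=\max\{|\eta|,\bar w\,\Xi\},\qquad\Xi=\begin{cases}|\xi|,&-\pi/2\le\theta\le-\alpha,\\ e^{s+(\theta+\alpha)\tan\alpha},&-\alpha\le\theta<\pi/2.\end{cases}$$
Both expressions for $\Xi$ equal $e^s$ at $\theta=-\alpha$, and $\Phi\to e^s$ as $\theta\to\pm\pi/2$. Thus $\Phi$ is continuous. There are three kinds of sectors.

- Suppose $\Phi=\bar w\,\Xi$ and $\theta>-\alpha$. By (13), $\Phi$ is constant while running and nondecreasing while pausing. This case covers all of $\alpha\le\theta<\pi/2$, because there $|\eta|$ increases along a running trajectory to the limit $\bar w\,\Xi$.
- Suppose $\Phi=|\eta|$. Then $\theta<\alpha$, so $\xi\eta\le0$. The two derivatives of $\Phi$ coincide and are nonpositive.
- Suppose $\Phi=\bar w|\xi|$, which occurs on $2\zeta<w<\bar w$. Here $\Phi$ is constant while pausing. While running, $\frac d{dt}\ln\Phi=w-2\zeta>0$ and $\dot w=-P(w)$, so $\ln\Phi$ rises by $I$ across the sector.

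Running trajectories cross the sector boundaries at isolated times, so (19) holds. Over any running arc of angle $\pi$, the function $\ln\Phi$ has net change $-d_0$ and total increase $I$.

Fix $\varepsilon>0$. On the $n$-th such arc from $z$, one has $\Phi\le e^{I-nd_0}\Phi(z)$. The total increase of $\Phi^\varepsilon$ on that arc is therefore at most $\varepsilon Ie^{\varepsilon(I-nd_0)}\Phi(z)^\varepsilon$. Since $\Phi\to0$, the total decrease of $\Phi^\varepsilon$ along the whole trajectory lies between $\Phi(z)^\varepsilon$ and $C_i\Phi(z)^\varepsilon$, where
$$C_i=1+\frac{\varepsilon Ie^{\varepsilon I}}{1-e^{-\varepsilon d_0}}\longrightarrow\gamma(\sigma_i)\quad\text{as }\varepsilon\to0.\tag{20}$$
For the other modes the same statement holds with $C_i=1$.

**Step 6: The cost.** Let $\Psi_i=\Phi_i^\varepsilon$, regarded as a function of $z$. Where mode $i$ is nonzero, $\Psi_i$ is locally Lipschitz and has one-sided directional derivatives $\Psi_i'(z;\cdot)$. There, define
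$$g_i(z,\mathbf u)=\max\Big\{0,\ \max_{\mathbf v\in\{0,\,\kappa(z),\,\mathbf u\}}-\Psi_i'\big(z;f(z,\mathbf v)\big)\Big\},$$
and put $g_i=0$ elsewhere. The Borel function $g=\sum_ig_i$ satisfies (A1) by construction.

Along any trajectory converging to $z^*$, one has $g_i\ge-\dot\Psi_i$ almost everywhere until mode $i$ first vanishes, if it ever does. Hence $V_g^*\ge\sum_i\Psi_i$.

A small sublevel set of $\mathcal E$ is invariant under the algorithm, and the modes are decoupled in it. There, $g_i(z,\kappa(z))=O(\Psi_i)$ by homogeneity. By (19), the integral of $g_i$ along the algorithm is the total decrease of $\Psi_i$. Therefore, near $z^*$,
$$\sum_i\Psi_i\le V_g^*\le V_g\le\sum_iC_i\Psi_i .$$
This proves (A2) and $\rho(g)\le\max_iC_i$. By (20) and the monotonicity of $\gamma$, it follows that $\Gamma\le\gamma(\sigma)$. If $\sigma\le\sigma^*$, every $C_i$ equals 1, and so $V_g=V_g^*$ near $z^*$. ■

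*Proof of Theorem 2:* Put $\bar q=B^T\eta$. The cost (9) is
$$g=\beta\,\xi^T\Lambda\xi+\frac1{2\beta}\big(\bar q^T\Lambda^{-1}\bar q+\bar u^T\Lambda^{-1}\bar u\big).$$
It is positive definite, and admissible by the example after Definition 1. For every input, near $z^*$, Young's inequality gives
$$-\dot{\mathcal E}=-\xi^T(\bar u+\bar q)+O(|z-z^*|^3)\le\big(1+O(|z-z^*|)\big)g .$$
Integrate this along a convergent trajectory, from the last time at which $\mathcal E$ equals its initial value. The result is $V_g^*\ge(1-o(1))\mathcal E$ as $z\to z^*$.

By exponential stability, $V_g$ differs from the cost of the linearized trajectory by $o(\mathcal E)$. It therefore suffices to bound the cost along (4). Define
$$X=\int_0^\infty\xi^T\Lambda\xi\,dt=\mathcal E(z(0)),\qquad Q=\int_0^\infty\bar q^T\Lambda^{-1}\bar q\,dt .$$
Let
$$\varphi^c(\nu)=\sqrt{2/\pi}\int_0^\infty\varphi(t)\cos\nu t\,dt,\qquad \varphi^s(\nu)=\sqrt{2/\pi}\int_0^\infty\varphi(t)\sin\nu t\,dt .$$
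Both transforms are isometries of $L^2(0,\infty)$. Pairing one with the other, as below, is a form of the Hilbert transform device used for parabolic equations [12]. Integration by parts in (4) gives
$$\bar q^{\,c}=\sqrt{2/\pi}\,\xi(0)-\nu\xi^s-\Lambda\xi^c,\qquad\nu\eta^c=-B\xi^s.\tag{21}$$
Write $Q=\sum_r\int(\bar q_r^{\,c})^2\lambda_r^{-1}d\nu=Q_1+Q_2$, where $Q_1$ collects the pairs $(r,\nu)$ with $\nu\le\sqrt\sigma\lambda_r$.

On those pairs, the three terms on the right of the first identity in (21) have squared weighted norms at most $\frac2\pi\sqrt\sigma|\xi(0)|^2\le\frac4\pi\sqrt\sigma X$, $\sigma X$ and $X$, respectively. The triangle inequality and $2\sigma^{1/4}\le1+\sqrt\sigma$ yield
$$Q_1\le(1+\pi^{-1/2})^2(1+\sqrt\sigma)^2X\le\tfrac52(1+\sqrt\sigma)^2X .$$

On the remaining pairs, $\lambda_r^{-1}\le\nu\sigma^{-1/2}\lambda_r^{-2}$. By (3) and the second identity in (21),
$$\begin{aligned}Q_2&\le\int_0^\infty\frac{\nu}{\sqrt\sigma}\,|\Lambda^{-1}B^T\eta^c|^2d\nu\le\sqrt\sigma\int_0^\infty\nu|\eta^c|^2d\nu\\&=-\sqrt\sigma\int_0^\infty(\bar q^{\,c})^T\xi^s\,d\nu\le\sqrt{\sigma QX}\le\tfrac12Q+\tfrac12\sigma X .\end{aligned}$$
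Adding the two bounds gives $Q\le5(1+\sqrt\sigma)^2X+\sigma X$, and hence $Q+X\le\beta^2X$.

Finally, expanding $\bar q=-(\dot\xi+\Lambda\xi)$ in the definition of $Q$ shows that
$$\int_0^\infty\bar u^T\Lambda^{-1}\bar u\,dt=Q-X+|\xi(0)|^2\le Q+X .$$
The cost along (4) is thus at most $\beta X+(Q+X)/\beta\le2\beta X$. Therefore $\rho(g)\le2\sqrt6\,(1+\sqrt\sigma)<5(1+\sqrt\sigma)$. ■
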